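# Covering a polytope by pieces with accurate convex envelopes: an approximate min-max theorem for quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how many polytopes, possibly overlapping, are needed to cover a given polytope if the convex envelope of a quadratic function must have error at most $\varepsilon$ over each of them. A lower bound is the largest number of points such that the error exceeds $\varepsilon$ over the segment joining any two of them. We show that, if the Hessian has at most $k$ negative eigenvalues, this bound is tight up to a factor $C^k$. Here $C$ is a (large) absolute constant, independent of the dimension, the polytope and $\varepsilon$. An exponential factor is unavoidable in general, while for $k=1$ the bound is exact. As a consequence, we determine within an additive term $O(k)$ the least number of integer variables in a mixed-integer convex relaxation with error $\varepsilon$.

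KEYWORDS: convex envelopes, quadratic problems, branch-and-bound, packing and covering, mixed-integer convex relaxations.

## 1 Introduction

The convex envelope $conv_{f,S}$ of a function $f$ over a convex set $S$ is the pointwise largest convex function which does not exceed $f$ on $S$. We measure its error by

$$err(S)=\sup_{x\in S}\ [f(x)-conv_{f,S}(x)].$$

For a quadratic $f$ and a polytope with known vertices, Locatelli [10] computes values and supporting hyperplanes of the envelope through a copositive, and sometimes a semidefinite, problem. Since the polytope is arbitrary, a branching scheme is no longer tied to boxes or simplices. This raises the question of how few pieces are enough when every shape is allowed.

For a polytope $P\subset\mathbb R^n$ and $\varepsilon>0$, let $N_\varepsilon(P)$ be the least number of polytopes, each with error at most $\varepsilon$, whose union is $P$. Call two points $x,x'$ *separated* if

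$$f\Big(\frac{x+x'}2\Big)-\frac{f(x)+f(x')}2>\varepsilon,$$

and let $m_\varepsilon(P)$ be the largest number of pairwise separated points of $P$. No piece can contain two separated points, so that $m_\varepsilon(P)\le N_\varepsilon(P)$.

For a concave quadratic these are Euclidean packing and covering numbers, and a maximal packing gives a cover through the triangle inequality. For an indefinite quadratic this argument breaks down. For instance, for $xy$ over $[0,1]^2$ the origin alone is a maximal separated set, whatever $\varepsilon$ is.

Earlier work on related questions includes the following.

- *Pieces of given shape*: envelopes of $xy$ over triangles and polygons are studied in [1, 8, 9], and optimal triangulations for its piecewise linear approximation in [5].
- *Few negative eigenvalues*: with $k$ negative eigenvalues, Vavasis [15] approximates the minimum of $f$, within $\delta$ times its range, by $O(\lceil n(n+1)/\sqrt\delta\rceil^k)$ convex problems. Counts independent of $n$ are studied in [17]. These are worst-case bounds for locating the minimum.
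- *D.c. decompositions*: undominated decompositions are characterized in [4], and packing bounds associated with a single decomposition appear in [13].
- *Integer variables*: compact mixed-integer relaxations are built in [2]. Separated points give lower bounds through the midpoint argument of Lubin, Vielma and Zadik [11].

We prove that, if the Hessian of $f$ has at most $k$ negative eigenvalues, then

$$m_\varepsilon(P)\le N_\varepsilon(P)\le C^k\,m_\varepsilon(P)$$

with an absolute constant $C$. Thus the number of pieces is determined, up to $C^k$, for each instance and each accuracy. We are not aware of an earlier converse of this kind to the midpoint argument for indefinite quadratics. It follows that $(C_1\,err(P)/\varepsilon)^{k/2}$ pieces are enough for $\varepsilon\le err(P)$, with $C_1$ absolute. We also show that neither bound can be reached, in general, by branching on $k$ fixed linear functions.

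We point out two limits of the result. For $k\ge2$ the pieces may overlap. Moreover, the proof establishes existence, with a very large constant, and does not supply a practical algorithm.

The paper is organized as follows. Section 2 fixes the notation and solves the case $k=1$. In Section 3 we show that every probability distribution on a convex set is sufficiently concentrated near some piece. In Section 4 we show that this property survives certain perturbations. In Section 5 we deduce the main theorem and discuss its consequences and sharpness.

## 2 Separated points and the case of one negative eigenvalue

Affine terms do not affect the error, so we write

$$f(x)=-q(x),\qquad q(x)=x^TQx,$$

where $Q$ is symmetric with at most $k\ge1$ positive eigenvalues. We assume that $P$ is full-dimensional. Otherwise we work in its affine hull, which does not increase $k$. Two points are separated exactly when $q(x-x')>4\varepsilon$, and for every convex set $S$

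$$q(x-x')\le4\,err(S)\qquad\forall\ x,x'\in S.\tag{1}$$

We call $L\in\mathbb R^{k\times n}$ *admissible* if $L^TL\succeq Q$, and we set

$$\mathcal H=\{h\ :\ h(x)=\|Lx-a\|^2,\ L\text{ admissible},\ a\in\mathbb R^k\}.$$

For $h\in\mathcal H$ the function $f+h$ is convex. If $h\le\rho$ on $S$, then $f+h-\rho$ underestimates $f$ there by at most $\rho$. Hence

$$h\in\mathcal H,\quad h\le\rho\text{ on }S\quad\Rightarrow\quad err(S)\le\rho.\tag{2}$$

For $k=1$ these two observations lead to an exact answer.

**Theorem 2.1** *If the Hessian of $f$ has exactly one negative eigenvalue, then*

$$N_\varepsilon(P)=m_\varepsilon(P)=\Big\lceil\sqrt{err(P)/\varepsilon}\,\Big\rceil,$$

*and an optimal cover is obtained by cutting $P$ with parallel hyperplanes.*

**Proof.** Let $d$ maximize $q$ over $P-P$. Put $\Delta=\sqrt{q(d)}>0$ and $L=d^TQ/\Delta$. Since $Q$ has one positive eigenvalue, $q\le0$ on the kernel of $L$. Writing $x=td+z$ with $Lz=0$, we get $q(x)=t^2\Delta^2+q(z)\le(Lx)^2$, so $L$ is admissible.

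By first-order optimality, $Ld'\le\Delta$ for all $d'\in P-P$. Thus $L(P)$ is an interval of length $\Delta$. Dividing it into $N$ equal parts gives, by (2), pieces with error at most $\Delta^2/(4N^2)$. The case $N=1$, together with (1), shows that $err(P)=\Delta^2/4$.

Finally, take $N=\lceil\Delta/(2\sqrt\varepsilon)\rceil$. The pieces have error at most $\varepsilon$. On the other hand, $N$ equally spaced points running from one end to the other of a segment $[x,x+d]\subseteq P$ are pairwise separated. □

For example, $xy$ over $[0,1]^2$ needs exactly $\lceil1/(2\sqrt\varepsilon)\rceil$ pieces. At least $1/(4\varepsilon)$ axis-parallel rectangles are needed, since the error over a rectangle is a quarter of its area.

For general $k$, admissible matrices will come from the following lemma.

**Lemma 2.1** *If $\Sigma\succeq0$ and $\Sigma^{1/2}Q\Sigma^{1/2}\preceq\frac12I$, then $\mathrm{tr}(L\Sigma L^T)\le k$ for some admissible $L$.*

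**Proof.** Let $R=(\Sigma+\delta I)^{1/2}$, with $\delta>0$ so small that $RQR\preceq I$. The positive part of $RQR$ has rank at most $k$, so it equals $M^TM$ for some $M\in\mathbb R^{k\times n}$. Then $L=MR^{-1}$ is admissible, and $\mathrm{tr}(L\Sigma L^T)\le\mathrm{tr}(M^TM)\le k$. □

## 3 A decomposition of probability distributions

From here until the end of the proof of Theorem 5.1 we multiply $f$ by a positive number so that $\varepsilon=k$. We write $m(S)$ for $m_\varepsilon(S)$, where $S$ always denotes a nonempty compact convex set. A random vector is called *finite* if it takes finitely many values.

For $h\in\mathcal H$, the function $e^{-h}$ serves as a smooth substitute for the indicator function of a piece. For a random vector $X$ we define

$$J(X)=\sup_{h\in\mathcal H}\ \mathbb E\,e^{-h(X)}.$$

Since $\mathcal H$ is invariant under translations, $J(X+X')\le J(X)$ whenever $X$ and $X'$ are independent.

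**Lemma 3.1**

*(a) If $x_1,\dots,x_m$ are pairwise separated and $h\in\mathcal H$, then $\sum_ie^{-h(x_i)}\le e^k$.*

*(b) $J(sX)\ge s^{-k}J(X)$ for all $s\ge1$.*

*(c) Let $t,t'$ be real random variables, independent of $(X,X')$, whose distribution functions differ by at most $\delta$. Then $|J(X+tX')-J(X+t'X')|\le2\delta$.*

**Proof.** (a) The points $y_i=Lx_i-a$ have squared mutual distances larger than $4k$, so the cubes $y_i+[-1,1]^k$ are disjoint. By Jensen's inequality, the integral of $e^{-\|y\|^2}$ over the $i$-th cube is at least $2^ke^{-h(x_i)-k/3}$. These integrals add up to at most $\pi^{k/2}\le2^k$.

(b) If $Z$ is a centered Gaussian vector in $\mathbb R^k$ with covariance $\frac{s^2-1}2I$, then

$$e^{-\|Lx-a\|^2}=s^k\,\mathbb E\,e^{-\|L(sx)-sa-Z\|^2}.$$

(c) Along a line, $e^{-h}$ takes values in $[0,1]$ and its superlevel sets are intervals. The probabilities that $t$ and $t'$ give to an interval differ by at most $2\delta$. □

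For probability vectors $\nu,w$ on a finite set $\Omega$, with $w$ positive, let $D(\nu\|w)=\sum_\omega\nu(\omega)\log(\nu(\omega)/w(\omega))$ be the relative entropy. It is convex in each argument, and Jensen's inequality gives

$$D(\nu\|w)\ge\mathbb E_\nu\phi-\log\mathbb E_we^{\phi}\qquad\forall\ \phi:\Omega\to\mathbb R.\tag{3}$$

The next lemma is obtained from a supporting hyperplane of an envelope over the unit simplex. For positive definite $q$, the underlying problem is that of rate-distortion theory, and the second-order condition is the cluster splitting criterion of [14]. Related decompositions with small covariance are due to Eldan [6]. Here $q$ is indefinite, and identity (ii) will take the place of the triangle inequality.

**Lemma 3.2** *Let $X:\Omega\to\mathbb R^n$ and let $w$ be a positive probability vector on $\Omega$. Then $w$ is a finite convex combination $\sum_jp_j\nu_j$, with all $p_j>0$, of positive probability vectors whose means $c_j=\mathbb E_{\nu_j}X$ satisfy:*

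*(i) for each $j$ there is $h_j\in\mathcal H$ with $\mathbb E_{\nu_j}h_j(X)\le k$;*

*(ii) $D(\nu_j\|\nu_l)=q(c_j-c_l)$ for all $j,l$.*

**Proof.** Consider the continuous function

$$\Psi(\nu)=q(\mathbb E_\nu X)-D(\nu\|w)$$

over the simplex. The value of its concave envelope at $w$ is $\sum_jp_j\Psi(\nu_j)$ for some convex combination $w=\sum_jp_j\nu_j$ with all $p_j>0$. Since $w$ lies in the relative interior, the envelope has a supporting affine function $\ell\ge\Psi$ at $w$. Every $\nu_j$ therefore maximizes $\Psi-\ell$, with value zero.

Each $\nu_j$ is positive, because otherwise the derivative of $\Psi$ at $\nu_j$ in the direction of $w$ would be $+\infty$. So the derivative of $\Psi-\ell$ along the simplex vanishes at each $\nu_l$, and

$$0=\Psi(\nu_j)-\Psi(\nu_l)-\nabla\Psi(\nu_l)^T(\nu_j-\nu_l)=q(c_j-c_l)-D(\nu_j\|\nu_l).$$

This is (ii).

Next, let $\xi:\Omega\to\mathbb R$ satisfy $\mathbb E_{\nu_j}\xi=0$. The second-order condition along $t\mapsto(1+t\xi)\nu_j$ reads

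$$2q(\mathbb E_{\nu_j}[\xi X])\le\mathbb E_{\nu_j}\xi^2.$$

Let $\Sigma$ be the covariance of $X$ under $\nu_j$. Given $u\in\mathbb R^n$, take $\xi=u^T(\Sigma^{1/2})^+(X-c_j)$, where $^+$ denotes the pseudoinverse. Then $\mathbb E_{\nu_j}[\xi X]=\Sigma^{1/2}u$ and $\mathbb E_{\nu_j}\xi^2\le\|u\|^2$. Hence $\Sigma^{1/2}Q\Sigma^{1/2}\preceq\frac12I$. With $L$ from Lemma 2.1, the function $h_j(x)=\|L(x-c_j)\|^2$ satisfies (i). □

Write $D_j=D(\nu_j\|w)$ and $p(I)=\sum_{j\in I}p_j$. The second part of the following corollary uses a standard way of bounding relative entropy by a covering (see [16]).

**Corollary 3.1** *In the setting of Lemma 3.2, with $\Omega$ carrying the distribution $w$:*

*(a) $J(X)\ge e^{-k-D_j}$ for all $j$;*

*(b) if $I$ is a nonempty index set with $c_j\in S$ for all $j\in I$, then $e^{D_j}\le e^{4k}m(S)/p(I)$ for some $j\in I$.*

**Proof.** Part (a) is (3) with $\phi=-h_j(X)$.

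For (b), choose a maximal separated subfamily of $(c_j)_{j\in I}$. It has at most $m(S)$ members, and each $l\in I$ satisfies $q(c_j-c_l)\le4k$ for some member $c_j$. For one member, the set $I'$ of these indices $l$ has $p(I')\ge p(I)/m(S)$. Put $\nu'=\sum_{l\in I'}p_l\nu_l/p(I')$. Then $w\ge p(I')\nu'$, so convexity and (ii) give

$$D_j\le D(\nu_j\|\nu')-\log p(I')\le4k-\log p(I').\qquad\square$$

**Theorem 3.1** *Let $s\ge1$. Every finite random vector $X$ with values in $sS$ satisfies*

$$J(X)\ge\frac{s^{-k}e^{-5k}}{m(S)}.$$

*Moreover,*

$$m(sS)\le e^{6k}s^k\,m(S).\tag{4}$$

**Proof.** For $s=1$ all the means $c_j$ lie in $S$, and we apply Corollary 3.1 with $I$ the set of all indices. The general case follows from Lemma 3.1(b). To get (4), take $X$ uniform on a largest separated subset of $sS$ and use Lemma 3.1(a). □

## 4 Stability under perturbations

Theorem 3.1 treats one distribution at a time. To cover all points at once, with no loss depending on $n$, we need functions which vary slowly over $S$. We obtain them by adding noise.

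In this section $m=m(S)$, and $Y$ is uniform on a largest separated subset of $S$ and independent of all other random variables. By Lemma 3.1(a),

$$\mathbb E\,e^{-h(x+Y)}\le e^k/m\qquad\forall\ h\in\mathcal H,\ x\in\mathbb R^n.\tag{5}$$

We also set

$$\theta=e^{-20k},\qquad S^+=S+\theta(S-S).$$

The first lemma rests on an exchangeability argument of the kind used in [7].

**Lemma 4.1** *It holds that $m(S^+)\le e^{9k}m$.*

**Proof.** Let $V$ be uniform on a largest separated subset of $S^+$. Write $V=X+\theta d_0$ with $d_0=X'-X''$, where $X,X',X''$ are finite random vectors in $S$. Let $r=\lceil4ke^{8k}\rceil$, so that $\theta\le r^{-2}$. For $i=1,\dots,r$, let $(X_i',X_i'')$ be copies of $(X',X'')$ and let $t_i$ be uniform on $[0,1]$. All these are taken independent of each other and of $(X,X',X'')$. Put

$$d_i=X_i'-X_i'',\qquad W=\frac1r\sum_{i=1}^r(X_i''+t_id_i)\in S.$$

The vector $X+Y+W$ lies in $3S$. By Lemma 3.1(c) we may approximate the $t_i$ by finite variables, so Theorem 3.1 applies to it. Since $3<e^2$, there is $h(x)=\|Lx-a\|^2$ in $\mathcal H$ such that $\phi(x)=\mathbb E\,e^{-h(x+Y)}$ satisfies

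$$\mathbb E\,\phi(X+W)\ge e^{-7k}/m.$$

The function $\phi$ depends only on $Lx$, and $0\le\phi\le e^k/m$ by (5).

Call $i\in\{0,\dots,r\}$ *exceptional* if $Ld_i$ is not a linear combination, with coefficients in $[-1,1]$, of at most $k$ of the other vectors $Ld_l$. Choose among $Ld_0,\dots,Ld_r$ a basis of their span of largest volume. By Cramer's rule, no index outside this basis is exceptional. Thus at most $k$ indices are exceptional. Since the $d_i$ are exchangeable, $0$ is exceptional with probability at most $k/r$.

Now condition on everything except $t=(t_1,\dots,t_r)$, and suppose that $0$ is not exceptional. Adding $\theta d_0$ to $W$ has the same effect on $LW$ as shifting at most $k$ coordinates of $t$, each by at most $r\theta$. This changes the law of $t$ by at most $kr\theta\le k/r$ in total variation. Therefore

$$\mathbb E\,\phi(V+W)\ge\frac{e^{-7k}}m-\frac{e^k}m\cdot\frac{2k}r\ge\frac{e^{-7k}}{2m}.$$

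Since $Y+W$ is independent of $V$, the left-hand side is at most $J(V)$. By Lemma 3.1(a), $J(V)\le e^k/m(S^+)$. Hence $m(S^+)\le2e^{8k}m\le e^{9k}m$. □

Let $\mathcal G(S)$ be the set of matrices $\Gamma\succeq0$ such that $\Gamma^{1/2}u\in S-S$ whenever $\|u\|\le1$. Equivalently,

$$\xi^T\Gamma\xi\le\max_{d\in S-S}(\xi^Td)^2\qquad\forall\ \xi\in\mathbb R^n.$$

This set is compact and convex, and it contains $dd^T$ for all $d\in S-S$. In high dimension, a Gaussian vector with covariance in $\mathcal G(S)$ may lie far outside $S-S$. We show that, after a scaling which depends only on $k$, it can nevertheless be added at little cost.

**Lemma 4.2** *Let $\Gamma\in\mathcal G(S)$ and $B=\theta\,\Gamma^{1/2}/\sqrt k$. Let $X$ be a finite random vector in $S$ and $G$ an independent standard Gaussian vector in $\mathbb R^n$. Then*

$$J(X+Y+BG)\ge e^{-29k}/m.$$

**Proof.** By Lemma 3.1(c) and the central limit theorem, it is enough to prove the bound when the coordinates of $G$ are independent normalized sums of random signs. Then $G$ is finite and $\mathbb E\,e^{u^TG}\le e^{\|u\|^2/2}$ for all $u$.

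Apply Lemma 3.2 to $V=X+Y+BG$, with $\Omega$ the set of values of $(X,Y,G)$ and $w$ their joint law. Let $u_j=\mathbb E_{\nu_j}G$ and $\phi=u_j^TG-h_j(V)$. Then $\mathbb E_{\nu_j}\phi\ge\|u_j\|^2-k$. Averaging first over $Y$ and using (5), we also have $\mathbb E_we^\phi\le e^{\|u_j\|^2/2}e^k/m$. So (3) gives

$$e^{D_j}\ge m\,e^{-2k+\|u_j\|^2/2}\qquad\forall\ j.\tag{6}$$

For $s=1,2,\dots$ let

$$I_s=\{j\ :\ (s-1)\sqrt k\le\|u_j\|<s\sqrt k\},$$

and fix $s$ with $p(I_s)\ge2^{-s}$. For $j\in I_s$ the mean $c_j$ lies in $2S+s\theta(S-S)$, which is contained in a translate of $2sS^+$. By (4) and Lemma 4.1, $m(2sS^+)\le e^{16k}s^km$. Corollary 3.1(b) then provides $j\in I_s$ with

$$e^{D_j}\le e^{20k}s^k2^s\,m.\tag{7}$$

Comparing (6) and (7), we get

$$(s-1)^2/2\le22+\log s+s\log2,$$

which forces $s\le8$. Now (7) gives $e^{D_j}\le e^{28k}m$, and Corollary 3.1(a) completes the proof. □

By a *smooth pair of mass $m$* we mean a pair $(\kappa,H)$ with the following properties:

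- $\kappa(x)=\int e^{-\|Lx-a\|^2}d\mu(a)$ for one admissible $L$ and a nonnegative measure $\mu$ on $\mathbb R^k$ of total mass at most $m$;
- $\kappa\le1$ on $\mathbb R^n$;
- $H\succeq0$ and $|\kappa(x+d)-\kappa(x)|^2\le d^THd$ for all $x,d\in\mathbb R^n$.

**Theorem 4.1** *Let $S$ have nonempty interior, and put $\alpha=e^{-33k}$, $\beta=e^{75k}$. There is a random smooth pair $(\kappa,H)$ of mass $m(S)$, taking finitely many values, such that*

$$\mathbb E\,\kappa(x)\ge\alpha\quad\forall\ x\in S,\qquad\quad\mathbb E\,\mathrm{tr}(H\Gamma)\le\beta\quad\forall\ \Gamma\in\mathcal G(S).$$

**Proof.** First fix a finite $X$ in $S$ and a positive definite $\Gamma\in\mathcal G(S)$. By Lemma 4.2 there is $h\in\mathcal H$, with matrix $L$, such that $\mathbb E\,e^{-h(X+Y+BG)}\ge e^{-30k}/m$. Define

$$\kappa(x)=e^{-k}m\ \mathbb E\,e^{-h(x+Y+BG)}.$$

By (5), $\kappa(x)$ is the expectation of a function of $L(x+BG)$ with values in $[0,1]$.

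Let $\Pi$ be the orthogonal projector onto the row space of $LB$. Since $Ld=LB\,\Pi B^{-1}d$, shifting $x$ by $d$ has the same effect as shifting $G$ by $\Pi B^{-1}d$. A shift by $v$ changes the law of $G$ by at most $\|v\|$ in total variation. So, with $H=B^{-1}\Pi B^{-1}$, we have a smooth pair of mass $m$ such that

$$\mathbb E\,\kappa(X)\ge e^{-31k},\qquad\mathrm{tr}(H\Gamma)=k\theta^{-2}\,\mathrm{tr}\,\Pi\le e^{42k}.\tag{8}$$

For fixed $\Gamma$, the second inequality bounds the Lipschitz constant of $\kappa$ independently of $X$. By approximation, we thus obtain such a pair for an arbitrary random vector $X$ in $S$, with the first bound in (8) replaced by $\frac23e^{-31k}$.

Now associate with each smooth pair of mass $m$ the continuous function

$$\Phi(x,\Gamma)=\kappa(x)-\mathrm{tr}(H\Gamma)/\beta$$

on the compact set $S\times\mathcal G(S)$. Consider any Borel probability measure on this set. Let $X$ have its first marginal, and let $\bar\Gamma$ be the mean of the second. Apply the construction above with $(\bar\Gamma+\Gamma_0)/2$, where $\Gamma_0\in\mathcal G(S)$ is positive definite. The integral of the resulting $\Phi$ is at least

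$$\tfrac23e^{-31k}-2e^{-33k}>\alpha.$$

It follows that some convex combination of the functions $\Phi$ exceeds $\alpha$ everywhere. Indeed, otherwise their convex hull could be separated from the open convex set of continuous functions larger than $\alpha$. The separating functional, once normalized, would be a probability measure under which every $\Phi$ has integral at most $\alpha$.

This convex combination defines the random pair. Taking $\Gamma=0$ gives the first inequality of the theorem, and $\kappa\le1$ gives the second. □

## 5 Covers of polytopes

We can now prove the main result. Theorem 4.1 is used twice: first to find a suitable Euclidean norm, and then to find functions which are regular with respect to that norm.

We need the contraction inequality of Maurer [12] in the following form. Let $\psi_i:P\to\mathbb R$ and $F_i:P\to\mathbb R^n$, $i=1,\dots,r$, be continuous, with $|\psi_i(x)-\psi_i(x')|\le\|F_i(x)-F_i(x')\|$ for all $x,x'$. Then

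$$\mathbb E\max_{x\in P}\sum_i\sigma_i\psi_i(x)\le\sqrt2\ \mathbb E\max_{x\in P}\sum_i\tau_i^TF_i(x),\tag{9}$$

where the $\sigma_i$ and the coordinates of the $\tau_i$ are independent uniform signs.

**Theorem 5.1** *There is an absolute constant $C$ such that, for every quadratic $f$ whose Hessian has at most $k\ge1$ negative eigenvalues, every polytope $P$ and every $\varepsilon>0$,*

$$m_\varepsilon(P)\le N_\varepsilon(P)\le C^k\,m_\varepsilon(P).$$

*For full-dimensional $P$, the upper bound is achieved by pieces $P\cap L^{-1}(K)$, where $K$ is a cube in $\mathbb R^k$ and $L$ ranges over at most $C^k$ admissible matrices. Over each piece, $f$ has a convex quadratic underestimator with error at most $\varepsilon$.*

**Proof.** Only the upper bound has to be proved. Apply Theorem 4.1 to $P$, obtaining $(\kappa,H)$. Then $d^T(\mathbb EH)d\le\beta$ on $P-P$. Let $M=\mathbb EH+\delta I$, with $\delta>0$ so small that

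$$d^TMd\le2\beta\qquad\forall\ d\in P-P.\tag{10}$$

Define

$$S=P+\{d\ :\ d^TMd\le\alpha^2/4\}.$$

For $x\in P$ and $d^TMd\le\alpha^2/4$ we have

$$\mathbb E\,\kappa(x+d)\ge\alpha-\mathbb E\sqrt{d^THd}\ge\alpha/2.$$

By Lemma 3.1(a), the sum of $\kappa$ over any separated set is at most $e^km(P)$. Hence

$$m(S)\le2e^km(P)/\alpha.\tag{11}$$

Next apply Theorem 4.1 to $S$, and let $(\kappa_i,H_i)$, $i=1,\dots,r$, be independent copies of the resulting pair. Since $\alpha^2M^{-1}\in\mathcal G(S)$,

$$\mathbb E\,\mathrm{tr}(H_iM^{-1})\le\beta/\alpha^2.\tag{12}$$

Fix $x_0\in P$. We use, in this order, symmetrization, inequality (9) conditionally on the pairs, and the Cauchy–Schwarz inequality with (10) and (12):

$$\begin{aligned}
\mathbb E\max_{x\in P}\Big[\mathbb E\,\kappa_1(x)-\frac1r\sum_i\kappa_i(x)\Big]
&\le\frac2r\,\mathbb E\max_{x\in P}\sum_i\sigma_i\kappa_i(x)\\
&\le\frac{2\sqrt2}r\,\mathbb E\max_{x\in P}\sum_i\tau_i^TH_i^{1/2}(x-x_0)\\
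&\le\frac{4\sqrt\beta}r\Big(\sum_i\mathbb E\,\mathrm{tr}(H_iM^{-1})\Big)^{1/2}\le\frac{4\beta}{\alpha\sqrt r}.
\end{aligned}$$

For $r=\lceil64\beta^2/\alpha^4\rceil$ this is at most $\alpha/2$. So there is a realization in which every $x\in P$ has $\kappa_i(x)\ge\alpha/2$ for some $i$.

Write $\kappa_i(x)=g_i(L_ix)$, where $g_i(y)=\int e^{-\|y-a\|^2}d\mu_i(a)$. Tile $\mathbb R^k$ by a grid of closed cubes $K$ of side $2$. For every $a$,

$$\sum_K\max_{y\in K}e^{-\|y-a\|^2}\le\Big(1+2\sum_{j\ge0}e^{-4j^2}\Big)^k\le4^k.$$

Therefore $g_i$ reaches the value $\alpha/2$ in at most $2\cdot4^km(S)/\alpha$ cubes. The corresponding polytopes $P\cap L_i^{-1}(K)$, $i=1,\dots,r$, cover $P$.

If $a$ is the center of $K$, then $\|L_ix-a\|^2\le k=\varepsilon$ over such a piece, and (2) applies. By (11), the number of pieces is at most

$$4r(4e)^k\alpha^{-2}\,m(P)\le e^{360k}\,m(P).\qquad\square$$

No attempt has been made to optimize the constant. We now drop the normalization $\varepsilon=k$. The first consequence is a bound in which neither the dimension nor the range of $f$ appears.

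**Corollary 5.1** *Under the assumptions of Theorem 5.1, there is an absolute constant $C_1$ such that, for $0<\varepsilon\le\varepsilon_0$,*

$$N_\varepsilon(P)\le(C_1\varepsilon_0/\varepsilon)^{k/2}\,m_{\varepsilon_0}(P).$$

*In particular, $N_\varepsilon(P)\le(C_1\,err(P)/\varepsilon)^{k/2}$ for $0<\varepsilon\le err(P)$.*

**Proof.** With $s=\sqrt{\varepsilon_0/\varepsilon}$ we have $m_{\varepsilon_0}(P)=m_\varepsilon(P/s)$, so the first claim follows from (4) and Theorem 5.1. For $\varepsilon_0=err(P)$, inequality (1) gives $m_{\varepsilon_0}(P)=1$. □

For the second consequence, an *$\varepsilon$-relaxation with $b$ integer variables* is a convex set of points $(x,y,u,z)$, with $z\in\mathbb R^b$, such that the projection $F$ onto $(x,y)$ of its points with $z\in\mathbb Z^b$ satisfies

$$\{(x,y):x\in P,\ y\ge f(x)\}\subseteq F\subseteq\{(x,y):x\in P,\ y\ge f(x)-\varepsilon\}.$$

The number of continuous variables $u$ is not restricted.

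**Corollary 5.2** *Under the assumptions of Theorem 5.1, the least number $b$ of integer variables in an $\varepsilon$-relaxation satisfies*

$$\log_2m_\varepsilon(P)\le b\le\lceil\log_2m_\varepsilon(P)+k\log_2C\rceil.$$

**Proof.** The lower bound is the argument of [11]. Lift the points $(x_i,f(x_i))$ of a separated set to feasible points with integer parts $z_i$. If two of the $z_i$ agreed modulo $2$, the midpoint of the two lifts would be feasible, contradicting separation.

For the upper bound, assign distinct vectors $z_i\in\{0,1\}^b$ to the pieces $P_i$ of an optimal cover. Take the convex hull of the sets $\mathrm{epi}(conv_{f,P_i})\times\{z_i\}$. Since the $z_i$ are vertices of the unit cube, the points of the hull with integer $z$ are exactly those of these sets. □

The factor in Theorem 5.1 must grow exponentially with $k$. Take $f(x)=-\|x\|^2$ over $[0,1]^k$. By (1) and the isodiametric inequality, the volume of each piece is at most that of a ball of radius $\sqrt\varepsilon$. Separated points are centers of disjoint balls of that radius. Since the density of a sphere packing is at most $(k+2)2^{-k/2-1}$ [3], we obtain

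$$\liminf_{\varepsilon\to0}\frac{N_\varepsilon(P)}{m_\varepsilon(P)}\ge\frac{2^{k/2+1}}{k+2}.$$

Finally, we show that the use of several matrices $L$ cannot be avoided, even if exact envelopes are computed over the pieces.

**Theorem 5.2** *There is an absolute constant $c>0$ such that, for every $k$, some quadratic with $k$ negative eigenvalues over some cube $P=[-1,1]^n$ has the following property. Let $0<\varepsilon<1/16$ and $L\in\mathbb R^{k\times n}$. Then every cover of $P$ by sets $P\cap L^{-1}(K_i)$ with error at most $\varepsilon$, where the $K_i$ are convex, has at least $(ck)^{k/2}N_\varepsilon(P)$ members.*

**Proof.** Choose $U\in\mathbb R^{n\times k}$ whose rows are unit vectors, dense enough in the sphere that $\|y\|\le2\|Uy\|_\infty$ for all $y$. Write $x=Uy+z$ with $U^Tz=0$, and let

$$q(x)=\|y\|^2-\rho\|z\|^2.$$

Points of $P-P$ with $z=0$ have $\|y\|^2\le16$. By compactness, $q\le17$ on $P-P$ when $\rho$ is large. Thus $m_{17/4}(P)=1$, and Corollary 5.1 gives $N_\varepsilon(P)\le(5C_1/\varepsilon)^{k/2}$.

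Consider a cover as in the statement. If $LUy=0$ for a unit vector $y$, the piece containing the origin contains $\pm Uy$, contradicting (1). So, after a change of coordinates in the range of $L$, we may assume $LU=I$.

Let $a,a'$ be distinct points of $K_i\cap L(P/2)$, and let $a=Lx$ with $x\in P/2$. For $t=\min\{1,1/(2\|a'-a\|)\}$, both $x$ and $x+tU(a'-a)$ belong to the $i$-th piece. By (1),

$$\min\{\|a'-a\|^2,1/4\}\le4\varepsilon<1/4.$$

Hence $K_i\cap L(P/2)$ has diameter at most $2\sqrt\varepsilon$, and so volume at most $(2\pi e\varepsilon/k)^{k/2}$.

On the other hand, for $I$ ranging over the $k$-subsets of $\{1,\dots,n\}$, let $L_I$ and $U_I$ be formed by the corresponding columns of $L$ and rows of $U$. By Hadamard's inequality, $|\det U_I|\le1$. The volume formula for zonotopes and the Cauchy–Binet formula then give

$$\mathrm{vol}\,L(P/2)=\sum_I|\det L_I|\ge\sum_I\det L_I\det U_I=1.$$

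The cover therefore has at least $(k/(2\pi e\varepsilon))^{k/2}$ members, which proves the claim with $c=1/(10\pi eC_1)$. □

## 6 Conclusions and future research

We have studied the least number of polytopes, covering a given one, over which the convex envelope of a quadratic function has a prescribed accuracy. With at most $k$ negative eigenvalues, this number agrees with the midpoint lower bound up to a factor $C^k$, in every dimension and at every accuracy. With one negative eigenvalue the two numbers coincide and parallel cuts are optimal. For large $k$, branching on $k$ fixed linear functions can lose a factor $(ck)^{k/2}$.

Three questions remain open. The first is whether Theorem 5.1 holds for subdivisions without overlaps, and in particular for those generated by successive hyperplane cuts. The second is the best value of $C$, which is at least $\sqrt2$. The third is whether a nearly optimal cover can be computed from the vertex set of $P$ in time polynomial in the size of the input, the number of pieces and $2^k$.
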